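# TWO DELAYS SUFFICE FOR GLOBAL STABILIZATION OF INTEGRATOR CHAINS OF ANY LENGTH BY TIME-INVARIANT STATIC OUTPUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**
A time-invariant linear static output feedback needs $n-1$ delays to stabilize a chain of $n$ integrators. We show that, for every $n$, a fixed globally Lipschitz function of the current output and two delayed outputs achieves global exponential stabilization. For small delays, the same function stabilizes uncertain, exponentially minimum phase systems of relative degree $n$ with linearly bounded triangular nonlinearities, and gives input-to-state stability with respect to measurement and modelling errors. The input gain may be unknown within a given positive interval, but must vary little over one delay interval.

## 1. Introduction

Delayed measurements can take the place of an observer. The following is known about the number of delays required:

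- in [3], one delay is used to stabilize linear minimum phase systems of relative degree two,
- in [8], a chain of $n$ integrators is stabilized by a linear combination of the current output and $n-1$ delayed outputs. Karafyllis [5] obtained robust global stabilization of uncertain minimum phase nonlinear systems with the same number of delays. Related linear and nonlinear designs appear in [1,2,7],
- in [6], it is proved that no linear law with constant gains and fewer than $n-1$ delays stabilizes the chain,
- in [10], one delay is shown to suffice for controllable and observable linear systems if the gains are periodic functions of time. Such a controller needs a clock in addition to the measurements.

These time-invariant designs recover $n$ state variables from $n$ output samples. We show that for time-invariant nonlinear feedback the number of samples need not grow with $n$. Following [5], we consider

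$$\begin{aligned}\dot z&=f(d(t),z,x),\\ \dot x_i&=x_{i+1}+g_i(d(t),z,x)+v_i(t),\quad i=1,\dots,n-1,\\ \dot x_n&=a(t)u+g_n(d(t),z,x)+v_n(t),\qquad y=x_1+e(t),\end{aligned}\tag{1.1}$$

where $d$ takes values in a compact set, $v$ is the modelling error and $e$ is the measurement error. Given $n$ and $0<\alpha\le\beta$, we construct a globally Lipschitz function $k:\Re^3\to\Re$ and use the feedback

$$u(t)=h^{-n}k\big(y(t),y(t-h),y(t-2h)\big).\tag{1.2}$$

The unknown measurable gain is required to satisfy

$$\alpha\le a(t)\le\beta,\qquad |a(t)-a(s)|\le\delta\quad\text{whenever }|t-s|\le h,\tag{1.3}$$

where $\delta>0$ depends only on $n,\alpha,\beta$. Under the minimum phase and linear growth hypotheses of [5], and for small $h$, the closed loop satisfies a global fading memory estimate of the type obtained there. For $n\le3$ linear feedback already needs at most two delays, so we assume $n\ge4$ throughout.

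The construction has two parts. The first uses the slowly moving output as a clock and the plant as a memory. Small input pulses leave a temporary mark on the output. Two delay intervals later the mark is read, combined with a new measurement and written again. Repetition reproduces the action of a state feedback. The idle intervals recall act-and-wait control [4,10], and the use of high-order effects of inputs whose low-order effects cancel is familiar from [9].

This mechanism can fail when the output is not locally close to a straight line. The second part of the feedback then applies a nonnegative input that dominates the error. We show that, because this input has a fixed sign, it either switches off permanently or is too small to prevent decay.

The contributions are therefore the following:

- two delays suffice for global exponential stabilization of every chain of integrators, simultaneously for all constant gains in $[\alpha,\beta]$ (Proposition 2.4), whereas feedback that is differentiable at the origin needs $n-1$ delays (Remark 2.5),
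- the main result of [5] holds with two delays in place of $n-1$, for gains that satisfy (1.3) (Theorem 2.6).

The restriction on the variation of the gain is not needed in [5]. Our result concerns existence, and we give no numerical bounds on $\delta$, $h$ or the noise gain.

Section 2 contains the construction and the main results, Section 3 two examples, and Section 4 concluding remarks. The proof of Proposition 2.4 is given in the Appendix.

**Notations**

∗ We set $m=n-1$ and $s_+=\max(s,0)$. The Euclidean norm is $|\cdot|$, and $\|x_0\|$ is the maximum norm of a continuous initial history. Suprema of measurable inputs are essential suprema.

∗ $\Pi$ is the space of real polynomials of degree at most $m$, with a fixed norm. We set $\Pi_0=\{p\in\Pi:p(0)=0\}$, $l_b(t)=bt$ and $G_s(t)=(t-s)^m/m!$.

∗ The *effect* of a compactly supported input $u$ is the polynomial $\int u(s)G_s\,ds$. If $\zeta^{(n)}=u$ and $\zeta=p\in\Pi$ before the input acts, then afterwards $\zeta$ equals $p$ plus the effect.

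## 2. Main Results

We take $h=1$ until Theorem 2.6. The first lemma shows that a weak feedback from two delayed samples can have a prescribed effect, depending on all coefficients of a nearly linear incoming trajectory.

**Lemma 2.1** *For every integer $N>m$ there exists $S>0$, depending only on $n$ and $N$, with the following property. Let $W$ be an open interval with compact closure in $(0,\infty)$. Let $Z:\Re\times\Pi_0\to\Pi$ be smooth, with $Z(\varepsilon,p)=0$ whenever $p'(0)$ is outside some compact subset of $W$. Then there is a smooth function $K$, compactly supported in $\{(Y,w):w\in W,\ 2<Y/w<S\}$, such that the input generated by*

$$\zeta^{(n)}(s)=\varepsilon K\big(\zeta(s-1),\zeta(s-1)-\zeta(s-2)\big),\quad 0\le s\le S+2,\tag{2.1}$$

*from the initial trajectory $\zeta=p\in\Pi_0$ has effect*

$$\varepsilon^mZ(\varepsilon,p)+O\big((|\varepsilon|+|p-l_b|)^N\big),\qquad b=p'(0).\tag{2.2}$$

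*This holds as $|\varepsilon|+|p-l_b|\to0$, uniformly for $b$ in compact subsets of $(0,\infty)$.*

**Proof:** Write $\equiv$ for equality up to a remainder as in (2.2). Since $K$ will be bounded, $\zeta-l_b=O(|\varepsilon|+|p-l_b|)$ in the $C^m$ norm. For $q\in\Pi$ close to $l_b$, let $t_Y=t_Y(q)$ be the solution of $q(t)=Y$ near $Y/b$.

*Step 1: pulses.* Fix $\xi\in\Re$, $\varphi\in C_c^\infty(W)$ and a bounded open interval $I$. For an integer $M$ specified below, choose $\pi_0,\dots,\pi_M\in C_c^\infty(I-1)$ such that, for $0\le j\le M$, the integral $\int\pi_i(s)s^jds$ equals $1$ if $i=j$ and $0$ otherwise. A *pulse of type $(\xi,\varphi)$ in $I$* is the function

$$K_I(Y,w)=\varphi(w)\sum_{i=0}^M\xi^iw^{-i-1}\pi_i(Y/w).$$

It satisfies

$$\int K_I(Y,w)Y^jdY=\varphi(w)\xi^j,\qquad 0\le j\le M.\tag{2.3}$$

Along trajectories close to $l_b$ we have $Y/w\approx s-1$, so the pulse acts only at times in $I$.

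Suppose that on $I$ we have $\zeta(s-1)=q(s-1)$ and $\zeta(s-2)=\tilde q(s-2)$, where $q,\tilde q\in\Pi$ are close to $l_b$. The substitution $Y=q(s-1)$ shows that the effect of the pulse is $\varepsilon$ times

$$\int K_I\big(Y,Y-\tilde q(t_Y-1)\big)\frac{G_{t_Y+1}}{q'(t_Y)}\,dY.$$

Expand this expression to order $N-1$ in $(q-l_b,\tilde q-l_b)$. At the base point the second argument of $K_I$ equals $b$. By implicit differentiation, the Taylor coefficients of $t_Y$ are polynomials in $Y$. Each coefficient of the expansion is therefore a finite sum of terms $\int\partial_w^iK_I(Y,b)P_i(Y)dY$, where the $P_i$ are $\Pi$-valued polynomials whose degrees are bounded in terms of $n,N$. Take $M$ to be this bound. By (2.3), these terms equal $\varphi^{(i)}(b)P_i(\xi)$. Hence the effect is $\equiv\varepsilon\Phi_{\xi,\varphi}(q,\tilde q)$, where

$$\Phi_{\xi,\varphi}(q,\tilde q)=\varphi\big(\xi-\tilde q(t_\xi-1)\big)\frac{G_{t_\xi+1}}{q'(t_\xi)}.\tag{2.4}$$

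This expression does not depend on $I$.

*Step 2: blocks.* Fix $d\ge2$, levels $\xi_1>\dots>\xi_d$, functions $\varphi_j\in C_c^\infty(W)$ and numbers

$$\tfrac12>r_d^+>\dots>r_1^+>r_1^->\dots>r_d^->0.$$

A *block of depth $d$* occupies an interval $(s_0,s_0+2d+1)$ and has $d$ stages. Stage $j$ consists of pulses of type $(\xi_j,\varphi_j)$, in the following intervals measured from $s_0+2j+\frac12$:

- stage $1$ has a pulse with sign $+$ in $(-r_1^+,-r_1^-)$ and one with sign $-$ in $(r_1^-,r_1^+)$,
- stage $j\ge2$ has pulses with signs $-,+,-,+$ in $(-r_j^+,-r_{j-1}^+)$, $(-r_{j-1}^-,-r_j^-)$, $(r_j^-,r_{j-1}^-)$, $(r_{j-1}^+,r_j^+)$, respectively,
- in stage $d$ the last two pulses are omitted.

Let $q$ be the polynomial entering the block. Write $\Phi_j=\Phi_{\xi_j,\varphi_j}$ and define

$$\eta_1=\varepsilon\Phi_1(q,q),\qquad \eta_j=\varepsilon\big[\Phi_j(q,q+\eta_{j-1})-\Phi_j(q,q)\big].$$

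We claim that, for $j<d$, the trajectory is a polynomial $\equiv q+\eta_j$ on the central interval $(-r_j^-,r_j^-)$ of stage $j$, and a polynomial $\equiv q$ after that stage.

In stage 1 both samples read $q$, and the claim follows from Step 1. In stage $j\ge2$, the sample $\zeta(s-1)$ lies between two stages and reads a polynomial $\equiv q$. By induction, the sample $\zeta(s-2)$ reads a polynomial $\equiv q$ during the two outer pulses and $\equiv q+\eta_{j-1}$ during the two inner pulses. Thus the first two pulses add $\eta_j$ and the last two remove it. This proves the claim and shows that the block has effect $\equiv\eta_d$.

Put $t_j=t_{\xi_j}(q)$ and $w_j=q(t_j)-q(t_j-1)$. Differentiating (2.4) with respect to $\tilde q$, we obtain

$$\eta_d=\varepsilon^dU(q)\,\varphi_1(w_1)\varphi_2'(w_2)\cdots\varphi_d'(w_d)\,G_{t_d+1}+\varepsilon^{d+1}\tilde Z(\varepsilon,q).\tag{2.5}$$

Here $\tilde Z$ is smooth and vanishes when $w_1\notin\operatorname{supp}\varphi_1$, and

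$$U(q)=(-1)^{d-1}\prod_{j=1}^d\frac1{q'(t_j)}\prod_{j=2}^d\frac{(t_j-t_{j-1}-2)^m}{m!}.$$

The factor $U$ does not depend on the $\varphi_j$. It is nonzero because $t_j<t_{j-1}$.

*Step 3: the leading terms span.* Let $d\ge m$, and let $F(p)$ be a smooth $\Pi$-valued function, defined for $p\in\Pi_0$ near the lines $l_b$, with the same support property as $Z$. Take $\xi_j=-j$ for $j<d$, and let $\xi_d$ run through $-d,\dots,-d-m$. The $n$ resulting polynomials $U(p)G_{t_d+1}$ form a basis of $\Pi$. Expand $F(p)$ in this basis and consider one scalar coefficient.

For the corresponding levels, $(w_1,\dots,w_m)$ are coordinates on $\Pi_0$ near the lines. Indeed, $l_b$ is mapped to $(b,\dots,b)$, and the differential there is

$$\hat p\mapsto\big(\hat p(\xi_j/b)-\hat p(\xi_j/b-1)\big)_{j\le m}.$$

If this vector vanishes, the polynomial $\hat p(t)-\hat p(t-1)$, of degree at most $m-1$, has $m$ zeros. Then $\hat p$ is constant, and hence zero.

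Expand the scalar coefficient to order $N-1$ in the differences $w_j-w_1$, which are $O(|p-l_b|)$. It is $\equiv$ a sum of at most $N^m$ terms $\varphi_1(w_1)w_2^{i_2}\cdots w_m^{i_m}$ with $\varphi_1\in C_c^\infty(W)$. For each term choose $\varphi_j'(w)=w^{i_j}$ near $\operatorname{supp}\varphi_1$, with $i_j=0$ for $j>m$. Thus $F$ is $\equiv$ the sum of the leading coefficients in (2.5) of at most $nN^m$ blocks of depth $d$.

*Step 4: successive corrections.* Place blocks one after another, starting at $s_0=2$. Suppose that those already placed have total effect $\equiv\varepsilon^mZ-\varepsilon^dZ_d$, where $Z_d$ is smooth with the same support property as $Z$. With no blocks, this holds for $d=m$ and $Z_m=Z$.

Append the blocks given by Step 3 for $F=Z_d(0,\cdot)$. Each receives a polynomial $\equiv p+\varepsilon\cdot(\text{a smooth function})$. By (2.5), the assertion now holds with $d+1$ in place of $d$. Stop at $d=N$, and let $K$ be the signed sum of all pulses. The total duration is bounded in terms of $n$ and $N$. ◁

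We now define the feedback. Let $c_1,\dots,c_m$ be given by $s^n+\sum_{j=1}^mc_js^j=s(s+1)\cdots(s+m)$. Set $c_j(a)=c_ja^{m(n-j)}$ for $j\ge1$, and $c_0(a)=c_0a$. Choose $c_0>0$ so small that

$$s^n+\sum_{j=0}^mc_j(a)s^j=s(s+a^m)(s+2a^m)\cdots(s+ma^m)+c_0a\tag{2.6}$$

has $n$ distinct negative real roots for every $a\in[\alpha,\beta]$.

The feedback has two parameters, a large $R\ge2$ and a small $\theta>0$. Put

$$N=2m^2+1,\quad W=\Big(\frac1{2R},2R\Big),\quad \Lambda=4R(S+3),\quad D=4R\Lambda+n+4,\quad\lambda=\theta^{2m}.$$

Take $\chi\in C_c^\infty(W;[0,1])$ equal to $1$ on $[1/R,R]$. Let $K$ be given by Lemma 2.1 for

$$Z(\varepsilon,p)=-\chi(b)\int_0^{\Lambda/b}\sum_{j=1}^mc_j\varepsilon^{m(m-j)}p^{(j)}(s)\,G_s\,ds,\qquad b=p'(0),\tag{2.7}$$

extended by zero for $b\notin W$. The function $K$ does not depend on $\theta$.

The *grid* consists of the points $\pm(1+\lambda\Lambda)^i$, where $i$ is an integer. For an ordered pair $(Y,Y')$ of neighbouring grid points, write $\rho=(Y'-Y)/\Lambda$. Take $\psi\in C_c^\infty((1/2,2);[0,1])$ equal to $1$ near $1$. Define

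$$k_1(y_0,y_1,y_2)=\theta^2\psi\Big(\frac{y_0}{y_1}\Big)\sum_{(Y,Y')}\rho\,K\Big(\frac{y_1-Y}{\rho},\frac{y_1-y_2}{\rho}\Big),\tag{2.8}$$

with $k_1=0$ when $y_1=0$, and

$$k_2(y_0,y_1,y_2)=\Big(|y_0-2y_1+y_2|-\theta\lambda|y_0|-2\big(|y_0-y_1|-4R\lambda|y_0|\big)_+\Big)_+,\tag{2.9}$$

$$k=-c_0\lambda^ny_0+k_1+k_2.\tag{2.10}$$

Until the end of the proof of Lemma 2.3, $R$ is fixed and $\theta$ is sufficiently small. Constants $C$ and $O(\cdot)$ may depend on $n,\alpha,\beta,R$, but not on $\theta$, on $a$ or on the solution.

A term of (2.8) is nonzero only if $y_1$ lies strictly between $Y$ and $Y'$, and $y_1-y_2$ has the sign of $\rho$. Thus at most one term is nonzero. Since $|\rho|=\lambda\min(|Y|,|Y'|)$, we have $|k_1|\le C\theta^2\lambda|y_0|$, and $k_1\ne0$ implies

$$y_1\ne0,\qquad\frac1{3R}\le\frac{|y_1-y_2|}{\lambda|y_1|}\le3R.\tag{2.11}$$

Away from the origin $k_1$ is smooth with bounded gradient. Hence $k$ is globally Lipschitz, with $k(0)=0$.

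For constant $a\in[\alpha,\beta]$, consider the undisturbed closed loop

$$y^{(n)}(t)=a\,k\big(y(t),y(t-1),y(t-2)\big),\qquad t\ge0,\tag{2.12}$$

with state $x=(y,\dots,y^{(m)})$ and an arbitrary continuous history $x_0$ on $[-2,0]$. Along a solution, set $\nu(t)=a\,k_2(y(t),y(t-1),y(t-2))\ge0$. Then

$$|y^{(n)}(t)-\nu(t)|\le C\theta^2\lambda|y(t)|.\tag{2.13}$$

The next lemma shows that $k_2$ detects the situations in which Lemma 2.1 does not apply.

**Lemma 2.2** *Call $t\ge D$ regular if $(y_1,y_2)=(y(t-1),y(t-2))$ satisfies (2.11) and $\int_{t-D}^t\nu\le\theta\lambda|y(t)|$. If $t$ is regular, then on $[t-D,t+D]$*

$$|\dot y|\le C\lambda|y(t)|,\qquad|y^{(j)}|\le C\theta\lambda|y(t)|,\quad2\le j\le m.\tag{2.14}$$

**Proof:** Shift time so that $t=0$, and let $M_j=\max_{[-D,0]}|y^{(j)}|$. By (2.13), $y$ differs from an element of $\Pi$ by at most $C\theta\lambda M_0$ in $C^m([-D,0])$.

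We first show that $M_1\le C\lambda M_0$. Otherwise there is a sequence of solutions with $\theta\to0$ and $M_1/(\lambda M_0)\to\infty$. Along a subsequence, $\dot y/M_1$ converges uniformly to a nonzero polynomial. Therefore $(y(s)-y(s-1))/M_1$ converges to a nonzero polynomial $P$ of degree at most $m-1$. Since $\int_{-D}^0\nu/M_1\to0$, formula (2.9) gives

$$|P(s)-P(s-1)|\le2|P(s)|,\qquad s\in[2-D,0].$$

By (2.11), $P(-1)=0$. The inequality then yields $P(-2)=\dots=P(-m)=0$, a contradiction.

It follows that $y=y(0)(1+O(\lambda))$ on $[-D,0]$. Equivalence of norms on polynomials gives $M_2\le C\lambda M_0$. Together with (2.11), this shows that $|y(s)-y(s-1)|\le4R\lambda|y(s)|$ on a neighbourhood of $s=-1$ whose size is independent of $\theta$. There,

$$k_2=\big(|y(s)-2y(s-1)+y(s-2)|-\theta\lambda|y(s)|\big)_+.$$

If $M_2/(\theta\lambda M_0)\to\infty$ along a sequence, the second differences divided by $M_2$ converge, along a subsequence, to a nonzero polynomial. This polynomial vanishes on the above neighbourhood because $\int_{-D}^0\nu/M_2\to0$, which is impossible. Hence $M_2\le C\theta\lambda M_0$, and equivalence of norms gives (2.14) on $[-D,0]$.

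Finally, let $\Psi=\theta\lambda|y|+\theta|\dot y|+\sum_{j=2}^m|y^{(j)}|$. By (2.9) and (2.13), $|\dot\Psi(s)|\le C\max_{[s-2,s]}\Psi$ almost everywhere. Gronwall's inequality extends (2.14) to $[0,D]$. ◁

The two lemmas together give a description of every solution.

**Lemma 2.3** *For every solution of (2.12) there exist a function $\bar y$, with $\bar y^{(m)}$ locally absolutely continuous, and measurable functions $E$ and $\kappa$, with $0\le\kappa\le1$, such that for almost all $t\ge D$*

$$\bar y^{(n)}=-c_0(a)\lambda^n\bar y-\kappa\sum_{j=1}^mc_j(a)\lambda^{n-j}\bar y^{(j)}+\nu+E.\tag{2.15}$$

*With $X=(\bar y,\lambda^{-1}\dot{\bar y},\dots,\lambda^{-m}\bar y^{(m)})$, the following hold:*

*(i) $|y^{(j)}-\bar y^{(j)}|\le C\theta^2\lambda|y|$ on $[0,\infty)$, for $0\le j\le m$.*

*(ii) $|E(t)|\le C\theta\big(\int_{t-D}^t\nu+\lambda^n\max_{[t-D,t]}|X|\big)$.*

*(iii) $\kappa(t)=1$ if $\nu=0$ on $[t-D,t]$, $y(t-1)\neq0$ and $\dfrac{|y(t-1)-y(t-2)|}{\lambda|y(t-1)|}\in\Big[\dfrac2R,\dfrac R2\Big]$.*

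**Proof:** Let $t$ be regular. By (2.14), on $[t-D,t+D]$ we have

$$y=y(t)(1+O(\lambda)),\qquad\dot y=\big(y(t-1)-y(t-2)\big)(1+O(\theta)).$$

So $t$ lies in an interval $J=[t_0,t_1]$ during which $y$ moves strictly monotonically from a grid point $Y$ to a neighbour $Y'$. Call such an interval a *passage*. With $b=\dot y(t_0)/\rho\in[1/(4R),4R]$, its length is $\Lambda/b+O(\theta)$ and lies in $[S+3,D-4]$. In particular, (2.14) holds on $[t_0-2,t_1]$. Distinct passages have disjoint interiors.

On $J$ we have $\psi=1$, and only the pair $(Y,Y')$ contributes to (2.8). The function $\zeta(s)=(y(t_0+s)-Y)/\rho$ thus solves the equation in (2.1) with $\varepsilon=a\theta^2$ and the additional input $(\nu-c_0(a)\lambda^ny)/\rho$. Its Taylor polynomial $p\in\Pi_0$ at $0$ satisfies $|p-l_b|=O(\theta)$.

For $\zeta$, as well as for the solution of (2.1) starting from $p$, the $K$-term vanishes outside $(3,S+1)$. Values at negative $s$ therefore play no role. By Gronwall's inequality, the two $K$-terms differ by at most

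$$C\theta^2|\rho|^{-1}\Big(\int_{t_0}^{t_0+S+1}\nu+\lambda^n|Y|\Big).$$

Let $P\in\Pi$ be the Taylor polynomial of $y$ at $t_0$, let $X_J=(\lambda^{-j}y^{(j)}(t_0))_{j=0}^m$, and put

$$F=-\chi(b)\sum_{j=1}^mc_j(a)\lambda^{n-j}P^{(j)}\quad\text{on }J.$$

Then $|F|\le C\lambda^n|X_J|\le C\lambda^2|Y|$. Notice that $c_j\varepsilon^{m(n-j)}=c_j(a)\lambda^{n-j}$ and $\theta^N\lambda=\theta\lambda^n$. By (2.2), (2.7) and the preceding comparison, the effect of $ak_1-F$ on $J$, with time measured from $t_0$, has norm at most

$$C\Big(\theta^2\int_{t_0}^{t_0+S+1}\nu+\theta\lambda^n|X_J|\Big).\tag{2.16}$$

This bound includes the contribution of the $O(\theta)$ difference between $t_1-t_0$ and $\Lambda/b$.

By matching $n$ moments, choose an input $E_J$ that is supported in $[t_1-1,t_1]$, has the same effect, and is bounded pointwise by a constant multiple of (2.16). On $J$, let $\omega$ solve $\omega^{(n)}=ak_1-F-E_J$ with zero data at $t_0$. This input has zero effect, so $\omega$ also has zero data at $t_1$. Set $\omega=0$ outside the passages, and $\bar y=y-\omega$. All three terms of $\omega^{(n)}$ are $O(\theta^2\lambda|Y|)$, which proves (i).

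On $J$ we have $X(t_0)=X_J$ and $\bar y^{(n)}=-c_0(a)\lambda^ny+F+\nu+E_J$. Since $E_J$ acts only after $t_0+S+1$, it follows that

$$|\bar y^{(j)}(t)-P^{(j)}(t)|\le C\Big(\int_{t_0}^t\nu+\lambda^n|X_J|\Big),\qquad t\in J.$$

In $F$ these derivatives carry factors $\lambda^{n-j}\le\theta$. Replacing $P$ and $y$ by $\bar y$ therefore gives (2.15) and (ii) on $J$, with $\kappa=\chi(b)$.

Outside the passages, set $\kappa=0$ and $E=ak_1$. If $k_1\ne0$ at such a time, then (2.11) holds but the time is not regular. Hence $|E(t)|\le C\theta^2\lambda|y(t)|\le C\theta\int_{t-D}^t\nu$.

Finally, a time as in (iii) is regular, and its passage has $b\in[1/R,R]$. ◁

We can now state the stabilization result for the chain of integrators. It is proved in the Appendix.

**Proposition 2.4** *Let $n\ge4$ and $0<\alpha\le\beta$. There exist $R,\theta$ and constants $M,\mu_0>0$ such that, with the globally Lipschitz function $k$ in (2.10), every solution of (2.12) with constant $a\in[\alpha,\beta]$ satisfies*

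$$|x(t)|\le M\exp(-\mu_0t)\|x_0\|,\qquad t\ge0.\tag{2.17}$$

**Remark 2.5:** The lack of differentiability at the origin is unavoidable. By [6], the equation $y^{(n)}(t)=b_0y(t)+\sum_{i=1}^qb_iy(t-h_i)$ can be asymptotically stable only if $q\ge n-1$. Suppose that a locally Lipschitz law $k$ with $q$ delays is differentiable at $0$ and gives exponential stability, even locally. The laws $k(\epsilon\,\cdot)/\epsilon$ give the same exponential estimate and converge locally uniformly to the linearization as $\epsilon\to0$. The linearized loop inherits the estimate, so $q\ge n-1$. Also, at least one delay is always needed, because the flow of $y^{(n)}=k(y)$ preserves volume.

The second main result concerns (1.1). Hypotheses (A1) and (A2), and the scaling argument in the proof, are taken from [5].

**Theorem 2.6** *Let $n\ge4$, $0<\alpha\le\beta$, and let $k$ be as in Proposition 2.4. There exist $\delta,\mu,Q>0$, depending only on $n,\alpha,\beta$, with the following property. Consider (1.1), with $f$ and $g_i$ locally Lipschitz, and assume:*

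**(A1)** *There are $c>0$, $\gamma\ge0$, $a_0\in K_\infty$ and a continuous, positive definite, radially unbounded function $V$ such that, for all measurable $d$ and locally essentially bounded $x$, the solutions of $\dot z=f(d,z,x)$ satisfy*

$$V(z(t))\le\exp(-ct)a_0(|z(0)|)+\gamma\sup_{0\le s\le t}\exp(-c(t-s))|x(s)|.$$

**(A2)** *There is $L\ge0$ such that $|g_i|\le L|(x_1,\dots,x_i)|$ for $i<n$, and $|g_n|\le L(V(z)+|x|)$.*

*Let $h\in(0,1]$ satisfy $ch\le\mu$ and $2QL(n+\gamma)h\le1$. Then there is $Q_h>0$ such that, for every gain satisfying (1.3), all measurable $d$, all locally essentially bounded $v,e$ and all initial conditions, the solution of (1.1), (1.2) exists for $t\ge0$ and satisfies*

$$\begin{aligned}|x(t)|+V(z(t))\le Q_h\Big(&\exp(-ct)\big(\|x_0\|+a_0(|z(0)|)\big)+\sup_{0\le s\le t}\exp(-c(t-s))|v(s)|\\&+\sup_{-2h\le s\le t}\exp(-c(t-s))|e(s)|\Big).\end{aligned}\tag{2.18}$$

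*If $z$ is absent and all $g_i$ vanish, then (2.18), without the terms in $z$, holds under (1.3) for every $h>0$, with $c=\mu/h$.*

**Remark 2.7:** Condition (1.3) holds for every constant gain in $[\alpha,\beta]$, however large $\beta/\alpha$ is. For small $h$ it holds for all gains in $[\alpha,\beta]$ with a given modulus of continuity. It also holds along all solutions for a gain $a(d,z,x)\in[\alpha,\beta]$ that stays within $\delta/2$ of an unknown constant.

**Proof of Theorem 2.6:** First let $h=1$, with $z$ absent and $g_i=0$. Write $\|x_t\|=\max_{[t-2,t]}|x|$. Choose an integer $T_1\ge2$ with $M\exp(-\mu_0(T_1-2))\le1/4$.

On $[t_0,t_0+T_1]$, compare $x$ with the solution $x^0$ of (2.12) that has the same history at $t_0$ and the constant gain $a(t_0)$. On this interval $|a(t)-a(t_0)|\le T_1\delta$. Since $k$ is globally Lipschitz, (2.17) and Gronwall's inequality give

$$|x(t)-x^0(t)|\le C\Big(\delta\|x_{t_0}\|+\sup_{[t_0,t]}|v|+\sup_{[t_0-2,t]}|e|\Big),$$

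where $C$ is independent of $\delta$. Choose $\delta=1/(4C)$. Then

$$\|x_{t_0+T_1}\|\le\tfrac12\|x_{t_0}\|+C\Big(\sup_{[t_0,t_0+T_1]}|v|+\sup_{[t_0-2,t_0+T_1]}|e|\Big).$$

Put $\mu=\ln2/(2T_1)$. Iterating and summing a geometric series, we find $Q$ such that

$$|x(t)|\le Q\Big(\exp(-\mu t)\|x_0\|+\sup_{0\le s\le t}\exp(-\mu(t-s))|v(s)|+\sup_{-2\le s\le t}\exp(-\mu(t-s))|e(s)|\Big).\tag{2.19}$$

This estimate remains true if $\mu$ is decreased.

In the general case set $w_i=h^{i-1}x_i$. In the time variable $t/h$, the vector $w$ solves the system just treated, with modelling errors $h^i(g_i+v_i)$. This proves the last assertion of the theorem. For $h\le1$ we have $h^m|x|\le|w|\le|x|$. By (A2), the new modelling error has norm at most

$$Lh\big(n|w|+h^mV(z)\big)+|v|.$$

On the interval of existence, let $\Sigma(t)=\max_{0\le s\le t}\exp(cs)|w(s)|$, in the original time variable. By (A1),

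$$h^m\exp(ct)V(z(t))\le h^ma_0(|z(0)|)+\gamma\Sigma(t).\tag{2.20}$$

Applying (2.19) with rate $ch\le\mu$ gives

$$\Sigma(t)\le Q\Big(\|x_0\|+La_0(|z(0)|)+Lh(n+\gamma)\Sigma(t)+\sup_{0\le s\le t}\exp(cs)|v(s)|+\sup_{-2h\le s\le t}\exp(cs)|e(s)|\Big).$$

The coefficient of $\Sigma(t)$ on the right is at most $1/2$, so this term can be absorbed. Together with (2.20), this yields (2.18). Since $V$ is radially unbounded, (2.18) excludes finite escape. ◁

## 3. Illustrating Examples

**Example 3.1:** Consider a minimal realization of $a\,p(s)/q(s)$, where $p,q$ are monic, $p$ is Hurwitz, $\deg q-\deg p=n$ and $a\in[\alpha,\beta]$. Its normal form is (1.1) with $\dot z=A_0z+B_0x_1$ and $A_0$ Hurwitz, with $g_i=0$ for $i<n$, and with $g_n$ linear. Hypotheses (A1) and (A2) hold with $V(z)=|z|$. Thus one function $k$ of three variables stabilizes all these plants, and only $h$ has to be adapted. For $1/s^{100}$, a linear law needs $99$ delays, while (1.2) uses two and works for every $h>0$.

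**Example 3.2:** The following system extends an example of [5] to arbitrary $n$:

$$\dot z=-z-z^3+d_1x_2,\qquad\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=d_2z^2+a(t)u.$$

Here $|d_1|,|d_2|\le1$, $1\le a(t)\le10$ and $|\dot a|\le1$. Take $V=z^2$. If $V\ge|x|$, then

$$\dot V\le-2z^2-2z^4+2|z|^3\le-V.$$

Hence (A1) holds with $c=\gamma=1$ and $a_0(s)=s^2$, and (A2) holds with $L=1$. By Theorem 2.6, the feedback (1.2) is robustly globally stabilizing whenever $h\le\min\{1,\delta,\mu,(2Q(n+1))^{-1}\}$.

## 4. Concluding Remarks

For chains of integrators, and for minimum phase systems satisfying (A1), (A2) and (1.3), the number of delays in a time-invariant static stabilizer need not grow with the relative degree. For the chain, the least number of delays that a Lipschitz law needs in addition to the current output is either one or two. We do not know which. The term $k_1$ essentially uses two samples, but Lemma 2.2 relies on a second difference. We also do not know whether a bounded number of delays suffices when the gain switches arbitrarily fast in a wide interval.

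# Appendix

**Proof of Proposition 2.4:** For each $R$, fix $\theta$ so small that Lemma 2.3 holds and, with its constant $C$,

$$CD\theta\le1/R,\qquad\lambda D\le1/R,\qquad\sigma:=(\lambda/\theta)^{1/3}\le R^{-2}.$$

We show that every sufficiently large $R$ works. From now on, the positive constants $c,C$ do not depend on $R$. The symbol $o(1)$ refers to $R\to\infty$, uniformly in $a$, in the solution and in the starting time.

We use the slow time $\tau=\lambda t$ and write $\nu,E$ for $\lambda^{-n}\nu,\lambda^{-n}E$. The delays become $\lambda$ and $2\lambda$, and $X=(\bar y,\dots,\bar y^{(m)})$. Let $H$ be the companion matrix of (2.6), and let $B=(0,\dots,0,1)'$. Lemma 2.3 gives

$$\dot X=HX+B\Big(\nu+E+(1-\kappa)\sum_{j=1}^mc_j(a)\bar y^{(j)}\Big),\qquad|y-\bar y|\le\frac{\theta\lambda}R|y|,\tag{A.1}$$

$$|E(\tau)|\le\frac1R\Big(\frac1{\lambda D}\int_{\tau-\lambda D}^\tau\nu+\max_{[\tau-\lambda D,\tau]}|X|\Big).\tag{A.2}$$

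By (2.9) and (A.1), $\nu(\tau)>0$ implies

$$|y(\tau)|\le\sigma^3\max_{[\tau-2\lambda,\tau]}|\ddot{\bar y}|+\frac4R\max_{[\tau-2\lambda,\tau]}|y|.\tag{A.3}$$

These relations, formula (2.9) and Lemma 2.3(iii) are preserved when $y,\bar y,\nu,E$ are multiplied by a positive constant. This justifies the normalizations below. Define

$$\mathcal N(\tau)=\max_{[\tau-\lambda D,\tau]}|X|+\int_{\tau-\lambda D}^\tau\nu.$$

In Steps 1–3, an arbitrary starting time $\tau\ge\lambda D$ is relabelled $0$, and $I(\tau)=\int_0^\tau\nu$. We assume $\mathcal N(0)>0$, since otherwise the solution vanishes from then on.

*Step 1: variation of constants.* We claim that, for each fixed $T$ and uniformly for $0\le\tau\le2T$,

$$X(\tau)=e^{H\tau}X(0)+\int_0^\tau e^{H(\tau-s)}B\nu(s)ds+o(1)\big(\mathcal N(0)+I(\tau)\big).\tag{A.4}$$

Integrating (A.2) and applying Gronwall's inequality to (A.1), we get

$$\max_{[0,\tau]}|X|+\int_0^\tau|\dot X|+R\int_0^\tau|E|\le C\big(\mathcal N(0)+I(\tau)\big),\tag{A.5}$$

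where $C$ depends on $T$. It remains to show that

$$\int_0^\tau(1-\kappa)\sum_{j=1}^m|\bar y^{(j)}|=o(1)\big(\mathcal N(0)+I(\tau)\big).$$

Suppose that this fails along a sequence with $R\to\infty$ and $\tau\to\tau_\infty$, normalized by $\mathcal N(0)+I(\tau)=1$. By (A.5) and Helly's selection theorem, a subsequence of $X$ converges pointwise on $[0,\tau_\infty)$ to $(y_\infty,\dots,y_\infty^{(m)})$. All components except the last converge locally uniformly.

Let $s\in(0,\tau_\infty)$ satisfy $y_\infty(s)\dot y_\infty(s)\ne0$. For large $R$, inequality (A.3) fails on a fixed neighbourhood of $s$, so $\nu=0$ there. Moreover,

$$\frac{y(s-\lambda)-y(s-2\lambda)}{\lambda y(s-\lambda)}\to\frac{\dot y_\infty(s)}{y_\infty(s)}\ne0.$$

By Lemma 2.3(iii), $\kappa(s)=1$ for large $R$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $\dot y_\infty,\dots,y_\infty^{(m)}$ all vanish almost everywhere on $\{y_\infty\dot y_\infty=0\}$. The integrand therefore tends to zero almost everywhere, and dominated convergence gives a contradiction. This proves (A.4).

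*Step 2: decay or alignment.* Let $-r$ be the largest root of (2.6), and let $\ell$ be the corresponding left eigenvector of $H$ with $\ell B=1$. Let $\mathcal C$ be the closed convex cone generated by $\{e^{Hs}B:s\ge0\}$. Put $\bar B=\lim_{s\to\infty}e^{rs}e^{Hs}B$, so that $\bar B\in\mathcal C$ and $\ell\bar B=1$. The roots are simple and $a$ ranges over a compact set, so there are $C_0\ge1$ and $r_0>0$ with

$$r\ge r_0,\quad|\ell|\le C_0,\quad|e^{Hs}|\le C_0e^{-rs},\quad|e^{rs}e^{Hs}-\bar B\ell|\le C_0e^{-r_0s}.$$

The first component $\Gamma(s)$ of $e^{Hs}B$ is the convolution of the $n$ real exponentials given by the roots. Thus $e^{rs}\Gamma(s)$ is positive and increasing for $s>0$. Checking on generators, we obtain

$$|X_+|\le C_0\ell X_+,\qquad(e^{H\tau}X_+)_1\ge\Gamma(\tau)\ell X_+\qquad\text{for }X_+\in\mathcal C.\tag{A.6}$$

Put $C_1=C_0+2$. Choose the following constants in order, each valid for all $a\in[\alpha,\beta]$:

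- $\tau_0>0$ such that the last component of $e^{Hs}B$ is within $1/8$ of $1$ on $[0,3\tau_0]$,
- $\eta>0$ such that $2C_0\eta\le\min\{1,e^{r\tau_0}\Gamma(\tau_0)\}$,
- $T\ge3\tau_0$ such that $4C_0C_1e^{-r_0T}\le\eta/2$.

Call a time $\tau$ *aligned* if some nonzero $X_+\in\mathcal C$ satisfies

$$|X(\tau)-X_+|\le\eta\,\ell X_+,\qquad\mathcal N(\tau)\le C_1\ell X_+.$$

Let $X_\nu=\int_0^Te^{H(T-s)}B\nu\,ds\in\mathcal C$ and $A=\ell X_\nu=\int_0^Te^{-r(T-s)}\nu\,ds$. Since $I(T)\le CA$ and $\lambda D\to0$, formula (A.4) gives

$$\begin{aligned}X(T)&=e^{HT}X(0)+X_\nu+o(1)(\mathcal N(0)+A),\\ \mathcal N(T)&\le|e^{HT}X(0)|+(C_0+1)A+o(1)(\mathcal N(0)+A).\end{aligned}\tag{A.7}$$

For large $R$, we draw three conclusions.

**(a)** If $A\le\mathcal N(0)/(4C_1)$, then $\mathcal N(T)\le\mathcal N(0)/2$.

**(b)** If $A>\mathcal N(0)/(4C_1)$, then $|e^{HT}X(0)|\le\eta A/2$. Hence $T$ is aligned, with the vector $X_\nu$.

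**(c)** If $0$ is aligned, then so is $T$. Indeed, $\ell X(0)\ge\ell X_+/2$, so $\mathcal N(0)\le2C_1\ell X(0)$. With $A'=e^{-rT}\ell X(0)>0$, we have $\mathcal N(0)\le CA'$ and

$$|e^{HT}X(0)-A'\bar B|\le2C_0C_1e^{-r_0T}A'\le\eta A'/2.$$

By (A.7), $T$ is aligned, with the vector $A'\bar B+X_\nu$.

*Step 3: if $0$ is aligned and $R$ is large, then $\nu=0$ on $[2\tau_0,2T]$.* Normalize $\ell X_+=1$, so that $\mathcal N(0)\le C_1$. Put $y^0(\tau)=(e^{H\tau}X(0))_1$. This function and its first $m$ derivatives are bounded by a constant. By (A.6) and the choice of $\eta$,

$$y^0(\tau)\ge\Gamma(\tau)-C_0\eta e^{-r\tau}\ge\Gamma(\tau)/2,\qquad\tau\ge\tau_0.\tag{A.8}$$

Define the nonnegative, nondecreasing functions

$$I_j(\tau)=\int_0^\tau\frac{(\tau-s)^{m-j}}{(m-j)!}\nu(s)ds,\qquad0\le j\le m.$$

They satisfy $I_j=I_0^{(j)}$ and $I_m=I$. The last component of (A.4), followed by repeated integration from $0$, gives

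$$\big|\bar y^{(j)}-(y^0)^{(j)}-I_j\big|\le\tfrac14I_j+o(1)\quad\text{on }[0,3\tau_0],\qquad0\le j\le m.\tag{A.9}$$

Consequently $|y|\le C(1+I_0)$ on $[0,3\tau_0]$, and $y\ge c(1+I_0)$ on $[\tau_0,3\tau_0]$. By (A.3), for $\tau\in[\tau_0,3\tau_0]$,

$$\nu(\tau)>0\quad\Longrightarrow\quad I_2(\tau)\ge c\,\sigma^{-3}\big(1+I_0(\tau)\big).\tag{A.10}$$

We first find an interval of length $\sigma$ on which $\nu$ vanishes. If $[\tau_0,\tau_0+\sigma]$ is not such an interval, choose $\tau_*$ in it with $\nu(\tau_*)>0$. For $\tau\in[\tau_*+\sigma,\tau_*+2\sigma]$, (A.10) gives

$$I_0(\tau)\ge\tfrac12\sigma^2I_2(\tau_*)\ge\frac c{2\sigma}\big(1+I_0(\tau_*)\big).$$

Since $I_0$ is convex and $\lambda\le\sigma$, for large $R$ we have

$$\Delta:=I_0(\tau)-I_0(\tau-\lambda)\ge\frac\lambda{2\sigma}\big(I_0(\tau)-I_0(\tau_*)\big)\ge\frac\lambda{4\sigma}\big(1+I_0(\tau)\big).$$

As $R\sigma\to0$, it follows that $R\lambda(1+I_0(\tau))=o(\Delta)$. In particular $4R\lambda|y(\tau)|=o(\Delta)$. By (A.1) and (A.9) with $j=1$, up to errors $o(\Delta)$,

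$$y(\tau)-y(\tau-\lambda)\in[\tfrac34\Delta,\tfrac54\Delta],\qquad y(\tau-\lambda)-y(\tau-2\lambda)\in[0,\tfrac54\Delta].$$

The expression inside the outer positive part in (2.9) is therefore at most $\frac54\Delta-\frac32\Delta+o(\Delta)<0$. Hence $\nu=0$ on $[\tau_*+\sigma,\tau_*+2\sigma]$.

In either case, $\nu$ vanishes on an interval of length $\sigma$ inside $[\tau_0,2\tau_0]$. Let $\tau'$ be the infimum of the later times at which $\nu>0$, with $\tau'=\infty$ if there are none.

If $\tau'<3\tau_0$, the inequality in (A.10) holds at $\tau'$ by continuity. But $\nu=0$ on $[\tau'-\sigma,\tau']$, so $I_2(\tau')\le m^2\sigma^{-2}I_0(\tau')$. For large $R$ this is a contradiction.

If $3\tau_0\le\tau'\le2T$, then $\nu=0$ on $[\tau'-\tau_0,\tau']$. Since $\Gamma\ge c$ on $[\tau_0,2T]$, formulas (A.4) and (A.8) give $y(\tau')\ge c(1+I(\tau'))$. By (A.5), the right side of (A.3) at $\tau'$ is $o(1)(1+I(\tau'))$. Yet (A.3) holds at $\tau'$ by continuity, which is again a contradiction. Thus $\tau'>2T$.

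*Step 4: conclusion.* Fix $R$ large enough for Steps 2 and 3. Return to the unshifted slow time, and set $s_i=\lambda D+iT$ for $i\ge0$.

By (a) and (b), $\mathcal N(s_{i+1})\le\mathcal N(s_i)/2$ whenever $s_{i+1}$ is not aligned. If $s_{i_0}$ is the first aligned member of the sequence, then all later members are aligned by (c). Step 3 then gives $\nu=0$ on $[s_{i_0+1},\infty)$, and (a) applies with $A=0$ for all $i>i_0$. Therefore

$$\mathcal N(s_{i+1})\le\tfrac12\mathcal N(s_i)$$

for all $i$, with at most two exceptions.

The parameters are now fixed. By Lemma 2.3(i), $|X|$ and $|x|$ are bounded by constant multiples of each other. Since $k$ is globally Lipschitz, Gronwall's inequality gives a constant $\bar C\ge1$, independent of $a$ and of the solution, such that

$$\mathcal N(s_0)\le\bar C\|x_0\|,\qquad\mathcal N(s_{i+1})+\max_{[s_i,s_{i+1}]}|x|\le\bar C\mathcal N(s_i),$$

and $|x|\le\bar C\|x_0\|$ before $s_0$. Hence $\mathcal N(s_i)\le4\bar C^32^{-i}\|x_0\|$ for all $i$. This proves (2.17) with $\mu_0=\lambda\ln2/T$. ◁
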